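\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Op}{\mathcal{O}_P}
\newcommand{\dn}[1]{\langle #1\rangle}
\newcommand{\up}[1]{\langle #1\rangle^{*}}

\begin{document}

\title{Generic decomposition of linear codes\\ for poset metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we determine, for every poset on $n$ points and every dimension $k$, the maximal decomposition of a generic $[n,k]_q$ code: its components are supported on the connected components of an explicit graph. This holds for every MDS poset code and for all but a fraction $2n/(q-1)$ of all codes. For these codes it gives an exact formula for the complexity of syndrome decoding, as defined by Firer and Pinheiro. For general posets, the exceptional fraction need not vanish unless $q/n\to\infty$. Nevertheless, the generic decomposition is attained over every finite field. Over every finite field we also estimate the complexity of a random code for interval orders and for NRT metrics with at least three chains, provided $k$ and $n-k$ exceed a constant multiple of $\log n$.
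\end{abstract}

\section{Introduction}

A partial order $P$ on the coordinates of $\F^n$ determines a \emph{poset metric} \cite{BGL}. An anti-chain gives the Hamming metric, and $s$ disjoint chains of equal length give a Niederreiter--Rosenbloom--Tsfasman (NRT) metric. Firer and Pinheiro \cite{FP} used the isometries of a poset metric to break a code $C$ into components with disjoint supports. They measured the complexity of syndrome decoding by the least total size $\Op(C)$ of the look-up tables of the components, and bounded it by means of two hierarchical posets. These bounds may be far apart. For a Reed--Solomon code and an NRT metric with $s\ge2$ chains, the lower bound is at most $q^{s-1}$ and the upper bound is $q^{n-k}$. We ask what happens to a typical code: \emph{given $P$ and $k$, into which components does it break, and what is its complexity?}

Earlier work on decompositions treats one code at a time. The Hamming case is due to Slepian \cite{Sl}, and the hierarchical case to Felix and Firer \cite{FF}. Alves \cite{Al} gave a standard form for NRT metrics, and Pinheiro and Firer \cite{PF} gave a reduction procedure for generator matrices over any poset. Random codes were considered in the Hamming case, in the language of matroids, by Kelly and Oxley \cite{KO}.

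The question also belongs to representation theory, since a parity-check matrix is a representation of $P$ in the sense of \cite{NR}, with one column for each element. Over an algebraically closed field, generic decompositions exist and satisfy a homological criterion \cite{Kac,DF}. For quivers without relations they can be computed recursively \cite{Sch}, and this covers disjoint unions of chains. An arbitrary poset leads to a quiver with relations, and we know of no earlier combinatorial description in that case.

Our answer is the following. Join two incomparable coordinates when the ideal they generate has at most $n-k+1$ elements and the filter they generate has at most $k+1$ elements. The connected components of this graph support the components of every MDS poset code, and of almost every code when $q/n\to\infty$ (Theorem \ref{main}). In Section IV we turn to small fields. A deletion theorem for the graph shows that this decomposition occurs over every finite field (Theorem \ref{exist}). A spectral criterion (Theorem \ref{spectral}) then gives estimates for random codes over any finite field, for NRT metrics with $s\geq3$ and for interval orders, when $k$ and $n-k$ are at least a constant multiple of $\log n$.

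\section{Poset codes and their decompositions}

Let $P=([n],\preceq)$ be a poset and let $P^*$ be the opposite poset. We denote by $\dn{Y}$ the ideal generated by $Y\subseteq[n]$, and by $\up{Y}$ the filter it generates, that is, its ideal in $P^*$. The $P$-weight of $x\in\F^n$ is $|\dn{\mathrm{supp}(x)}|$. We write $I+a$ and $I-a$ for adding and removing an element, and $V_I$ for the span of the canonical vectors $e_i$, $i\in I$. We will often use that between two nested ideals there are ideals of every intermediate size.

Throughout, $C$ is an $[n,k]_q$ linear code and $r=n-k$ is its \emph{redundancy}. An \emph{$r$-ideal} is an ideal with $r$ elements. Random codes are uniformly distributed among the $\binom nk_q$ codes of dimension $k$. We recall that
\begin{equation}\label{gauss}
q^{kr}\le\binom nk_q\le q^{kr}\prod_{i\ge1}(1-q^{-i})^{-1}\le 4q^{kr}.
\end{equation}

\subsection{Isometries and complexity}

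Let $\mathcal A_P$ be the algebra of $n\times n$ matrices $X$ with $X_{ij}=0$ unless $i\preceq j$, and let $\Delta_P$ be its group of units. These matrices act on column vectors and preserve $V_I$ for every ideal $I$. The linear $P$-isometries are the elements of $\Delta_P$ followed by permutations of coordinates that are automorphisms of $P$ \cite{PFKH}.

Following \cite{FP}, a \emph{$P$-decomposition} of $C\neq0$ expresses an image of $C$ under such an isometry as a direct sum of non-zero codes $C_i$ with disjoint supports. Its complexity is $\sum_i q^{n_i-k_i}$, where $n_i=|\mathrm{supp}(C_i)|$ and $k_i=\dim C_i$. The least complexity is denoted by $\Op(C)$, and a decomposition attaining it is \emph{primary}. Permutations do not change the numbers $n_i,k_i$, so only $\Delta_P$ matters. In this work ``complexity'' always means $\Op(C)$. How the tables are combined in a decoder is a separate matter, discussed in \cite{PF}.

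\subsection{The partition of a code}

We say that $C$ \emph{splits} along a partition of $[n]$ if, for some $A\in\Delta_P$, the code $AC$ is the direct sum of the codes $AC\cap V_S$, where $S$ runs over the parts. Consider the algebra
\[
E(C)=\{X\in\mathcal A_P\mid XC\subseteq C\}.
\]

\begin{definition}
Two coordinates $a,b$ are in the same \emph{class} of $C$ if $X_{aa}=X_{bb}$ for every $X\in E(C)$. The partition into classes is denoted by $\pi(C)$. The code is \emph{connected} if it has only one class.
\end{definition}

Transposition shows that the dual code $C^\perp$ has the same classes relative to $P^*$. The next lemma is a form of the uniqueness of maximal decompositions stated in \cite{FP}, and we prove it by the usual Krull--Schmidt argument. It shows that the connected codes are the $P$-irreducible codes of full support.

\begin{lemma}\label{classes}
(a) $C$ splits along a partition if, and only if, each part is a union of classes.

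(b) Fix a linear extension of $P$, and call $j$ a \emph{pivot} if it is the last non-zero position of some codeword. In any splitting, the redundancy $r_S$ of the summand on a part $S$ is the number of non-pivots in $S$.

(c) If $k\ge1$, then
\[
\Op(C)=\max\Big\{1,\sum_{S\in\pi(C),\ |S|\ge2}q^{r_S}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $D_S$ be the diagonal projection onto $V_S$. Taking the diagonal is an algebra homomorphism $\mathcal A_P\to\F^n$ with nilpotent kernel.

(a) If $A$ gives a splitting with a part $S$, then $A^{-1}D_SA$ lies in $E(C)$ and has diagonal $\mathbf 1_S$. So $S$ is a union of classes.

Conversely, the diagonals of $E(C)$ form a unital subalgebra of $\F^n$, hence they are all the functions that are constant on classes. Idempotents lift modulo a nilpotent ideal, so there are orthogonal idempotents $X_S\in E(C)$, $S\in\pi(C)$, with sum $1$ and diagonals $\mathbf 1_S$. The matrix
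\begin{equation}\label{conj}
A=\sum_S D_SX_S
\end{equation}
has all diagonal entries equal to $1$, and $AX_S=D_SA$. Thus $A\in\Delta_P$ and every $D_S$ preserves $AC$.

(b) The matrices of $\Delta_P$ are triangular with respect to the linear extension, so $C$ and $AC$ have the same pivots. The summand on $S$ accounts for all pivots in $S$, and their number is its dimension.

(c) In a $P$-decomposition, each support is a union of classes and each remaining coordinate is a class by itself. A class with $|S|\ge2$ has $r_S\ge1$, since $V_S$ splits further. The inequality $q^{u+v}\ge q^u+q^v$ for $u,v\geq1$ now gives the lower bound. To attain it, split $C$ along $\pi(C)$. The summands on classes with $|S|\geq2$ have full support, by (a). Merge all non-zero summands of length one into one of these, or into a single component if there is no such class.
\end{proof}

\begin{remark}\label{zero}
Suppose that, on $C$, the coordinate $a$ is a linear combination of the coordinates strictly above it. Then an element of $\Delta_P$ makes it vanish, so $\{a\}$ is a class of redundancy one. If there are $z$ such coordinates, then $\Op(C)\le q^{r-z}$.
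\end{remark}

Given ideals $I\subset J$, the \emph{minor} of $C$ on $W=J\setminus I$ is the projection of $C\cap V_J$ onto $V_W$. It is a code for the order induced on $W$.

\begin{lemma}\label{minor}
If this minor is connected, then $W$ is contained in a class of $C$.
\end{lemma}

\begin{proof}
A matrix $X\in E(C)$ acts on $V_J/V_I$ by its principal submatrix on $W$, and this submatrix preserves the minor. Hence its diagonal is constant.
\end{proof}

\section{Exchange graphs and generic decompositions}

\subsection{The exchange graph}

\begin{definition}
For $0\le k\le n$, the \emph{exchange graph} $\Gamma=\Gamma(P,k)$ has vertex set $[n]$. Its edges are the incomparable pairs $a,b$ such that
\[
|\dn{a,b}|\le r+1\quad\text{and}\quad|\up{a,b}|\le k+1.
\]
We say that two $r$-ideals $I,J$ differ by an \emph{exchange} if their symmetric difference $I\triangle J$ has two elements.
\end{definition}

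\begin{lemma}\label{exch}
(a) The edges of $\Gamma$ are the pairs $I\triangle J$ given by exchanges.

(b) Any two $r$-ideals are joined by a sequence of exchanges.

(c) A vertex $a$ is isolated if, and only if, $|\dn a|>r$ or $|\up a|>k$. In the first case it lies in no $r$-ideal, and in the second it lies in all of them.
\end{lemma}

\begin{proof}
(a) If $K+a$ and $K+b$ are distinct $r$-ideals, then $a,b$ are incomparable, $\dn{a,b}\subseteq K+a+b$ and $\up{a,b}\subseteq[n]\setminus K$. Conversely, given an edge $ab$, there is an ideal $K$ of size $r-1$ between $\dn{a,b}-a-b$ and $[n]\setminus\up{a,b}$. Then $K+a$ and $K+b$ are ideals.

(b) Given $I\ne J$, take $a$ maximal in $I\setminus J$ and $b$ minimal in $J\setminus I$. Then $I-a+b$ is an $r$-ideal closer to $J$.

(c) The two inequalities say precisely that $a$ lies in no $r$-ideal or in all of them. Now apply (a) and (b).
\end{proof}

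In particular, if $S$ is a component of $\Gamma$, then $|S\cap I|$ is the same for all $r$-ideals $I$.

Paths in $\Gamma$ will prevent a code from splitting. To produce splittings we use a second kind of graph. For an $r$-ideal $I$, let $G_I$ be the bipartite graph on $[n]$ that joins $a\in I$ to $b\notin I$ whenever $a\not\prec b$. The main combinatorial fact is that the two constructions match.

\begin{proposition}\label{match}
Two elements lie in the same component of $\Gamma$ if, and only if, they lie in the same component of $G_I$ for every $r$-ideal $I$.
\end{proposition}

\begin{proof}
The \emph{colour} of an exchange is the component of $\Gamma$ containing the exchanged pair. We first fix $I$ and make two observations.

(i) Let $J\ne I$ be an $r$-ideal. Every element of $I\setminus J$ is joined in $G_I$ to every element of $J\setminus I$, so $I\triangle J$ lies in one component $Z(J)$ of $G_I$. Suppose that $J,J'\ne I$ differ by an exchange. The sets $I\triangle J$ and $I\triangle J'$ have at least two elements each, and their symmetric difference has exactly two, so they meet. Hence
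\[
Z(J)=Z(J')\supseteq J\triangle J'.
\]
The exchanges at $I$ itself are edges of $G_I$. It follows that every component of $\Gamma$ lies in a component of $G_I$.

(ii) \emph{Two exchanges at $I$ that lie in the same component of $G_I$ have the same colour.} Indeed, let $ab$ be an edge of $G_I$ with $a\in I$. Take any $a'\succeq a$ maximal in $I$ and any $b'\preceq b$ minimal in $[n]\setminus I$. Then $a'\not\prec b'$, so $I-a'+b'$ is an ideal. For fixed $ab$ these exchanges $a'b'$ form a complete bipartite graph, so they have a single colour, which we assign to $ab$. Edges with a common end receive the same colour, and an exchange at $I$ receives its own colour. This proves (ii).

It remains to separate two distinct components $S,T$ of $\Gamma$ by some $G_I$. Suppose that one of them is an isolated vertex $a$. If $|\dn a|>r$, choose $I\subseteq\dn a-a$. If $|\up a|>k$, choose $I$ with complement contained in $\up a-a$. In both cases $a$ is isolated in $G_I$.

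Otherwise both $S$ and $T$ occur as colours. By Lemma \ref{exch}(b) there is a sequence of exchanges
\[
I=I_0,\ I_1,\ \ldots,\ I_\ell,\qquad \ell\ge1,
\]
such that some exchange at $I$ has colour $S$ and the last step has colour $T$. Choose it with $\ell$ minimal. Then the first step does not have colour $S$, for otherwise we could drop it. Also $I_j\ne I$ for $j\ge1$: if $j<\ell$ we could drop the first $j$ steps, and if $j=\ell$ we could use the last step alone, reversed.

By (i), the component $Z(I_1)=\cdots=Z(I_\ell)$ of $G_I$ contains the pairs exchanged in the first and in the last step. The last step shows that it contains $T$. The first step, together with (ii), shows that it does not contain $S$.
\end{proof}

\subsection{Complexity of a generic code}

We call an $r$-ideal $I$ \emph{regular} for $C$ if $C\cap V_I=0$, that is, if its complement is an information set. A poset code is MDS \cite{HK} when its minimal $P$-distance is $r+1$, which means that all $r$-ideals are regular. A code that is MDS for the Hamming metric is therefore MDS for every poset.

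\begin{lemma}\label{regular}
Let $I$ be regular for $C$.

(a) $C$ splits along the components of $G_I$.

(b) If $J$ is regular and $I\triangle J=\{a,b\}$, then $a$ and $b$ are in the same class.

(c) $r_S=|S\cap I|$ for every class $S$.
\end{lemma}

\begin{proof}
(a) We clean a systematic basis, as in \cite{FF,PF}. The code has a basis
\begin{equation}\label{basis}
e_b+\sum_{a\in I}c_{ab}e_a,\qquad b\notin I.
\end{equation}
Define $A\in\Delta_P$ to fix $V_I$ pointwise and to send $e_b$ to $e_b-\sum_{a\in I,\,a\prec b}c_{ab}e_a$. It removes from (\ref{basis}) the terms with $a\prec b$. Each basis vector is then supported on $b$ and its neighbours in $G_I$.

(b) Let $X\in E(C)$. The natural map $V_I\to\F^n/C$ is an isomorphism commuting with $X$. So the trace of $X$ on $\F^n/C$ is $\sum_{i\in I}X_{ii}$. The same holds for $J$, and hence $X_{aa}=X_{bb}$.

(c) For a linear extension beginning with $I$, the non-pivots are exactly the elements of $I$.
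\end{proof}

\begin{definition}
We say that $C$ has the \emph{generic decomposition} if its classes are the components $S$ of $\Gamma(P,k)$, with $r_S=|S\cap I|$ for an $r$-ideal $I$.
\end{definition}

\begin{theorem}\label{main}
Let $P$ be any poset on $[n]$ and let $0<k<n$. There is a family of at most $2n$ $r$-ideals, depending only on $P$ and $k$, such that every $[n,k]_q$ code for which they are regular has the generic decomposition. In particular, every MDS $P$-code has it, and so do all but a fraction $2n/(q-1)$ of the $[n,k]_q$ codes. For these codes,
\begin{equation}\label{formula}
\Op(C)=\max\Big\{1,\sum_S q^{|S\cap I|}\Big\},
\end{equation}
where $I$ is any $r$-ideal and $S$ runs over the components of $\Gamma(P,k)$ with at least two vertices.
\end{theorem}

\begin{proof}
Let $\Gamma$ have $c$ components. For each of the $n-c$ edges of a spanning forest, choose two $r$-ideals whose symmetric difference is that edge. If these are regular, each component of $\Gamma$ lies in a class, by Lemma \ref{regular}(b).

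By Proposition \ref{match}, the partition into components of $\Gamma$ is the common refinement of the partitions given by the graphs $G_I$. Refining one step at a time, we need at most $c-1$ of these graphs. If the corresponding ideals are regular, each class lies in a component of $\Gamma$, by Lemmas \ref{regular}(a) and \ref{classes}(a).

The family so chosen is non-empty and has fewer than $2n$ members. Lemmas \ref{regular}(c) and \ref{classes}(c) give the redundancies and (\ref{formula}). Finally, a given $r$-ideal is regular for exactly $q^{kr}$ codes. By (\ref{gauss}), it fails to be regular with probability at most $\sum_{i\geq 1}q^{-i}=1/(q-1)$.
\end{proof}

\begin{example}
Let $P$ consist of two chains $a_1\prec\cdots\prec a_m$ and $b_1\prec\cdots\prec b_m$, and let $1\le k\le m$. Then $a_i$ is adjacent to $b_j$ exactly when $i+j=r+1$. So $\Gamma$ is a matching with $k$ edges and the generic complexity is $kq$. For a Reed--Solomon code, the hierarchical upper bound is $q^{2m-k}$.
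\end{example}

For many posets there is at most one large component. A $\mathbf2+\mathbf2$ in $P$ is a set of four elements whose only strict relations are two disjoint ones. Posets without a $\mathbf2+\mathbf2$ are called \emph{interval orders}, and they include all hierarchical posets. Put
\[
z(k)=|\{a\in[n]\mid |\up a|>k\}|.
\]

\begin{corollary}\label{one}
Suppose that for every $\mathbf2+\mathbf2$ in $P$ there is a fifth element incomparable to all four. This holds for interval orders and for disjoint unions of at least three chains. Then, for $0<k<n$, every code with the generic decomposition has $\Op(C)=q^{r-z(k)}$.
\end{corollary}

\begin{proof}
If $\Gamma$ had two components with at least two vertices, some $G_I$ would have edges $ab$ and $a'b'$ in different components, with $a,a'\in I$. Then $a\prec b'$ and $a'\prec b$ form a $\mathbf2+\mathbf2$. The fifth element is adjacent in $G_I$ to both $a,a'$ or to both $b,b'$, a contradiction. The formula follows from (\ref{formula}), since an $r$-ideal contains exactly $z(k)$ isolated vertices.
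\end{proof}

\section{Decompositions over small fields}

The following example shows that the dependence on $n/q$ in Theorem \ref{main} is necessary.

\begin{example}\label{perc}
Let $G$ be any bipartite graph with sides $I$ and $[n]\setminus I$, where $|I|=r$. Declare $a\prec b$ when $a\in I$ and $b\notin I$ are not adjacent. Then $G_I=G$, and every edge of $G$ is an exchange at $I$. Given that $I$ is regular, the coefficients $c_{ab}$ in (\ref{basis}) are independent and uniform, and $I-a+b$ is regular exactly when $c_{ab}\ne0$. By Lemma \ref{regular} and its proof, the classes are the components of the subgraph of $G$ formed by the edges with $c_{ab}\neq0$.

This is bond percolation on $G$ with parameter $1-1/q$. If $G$ is a tree, then $\Gamma$ is connected, but a fraction at least $\frac14\big(1-(1-1/q)^{n-1}\big)$ of all codes is not.
\end{example}

\subsection{Existence over every field}

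For small $q$ there may be no MDS code, and Theorem \ref{main} may apply to no code at all. To build codes with the generic decomposition we prove an analogue of Tutte's theorem \cite{Tu} on deletion and contraction in connected matroids.

A \emph{reduction} of $(P,k)$ either deletes a maximal element $p$ and keeps $r$, or deletes a minimal element $p$ and keeps $k$. We denote the new exchange graph by $\Gamma_p$. The new ideals correspond to the $r$-ideals of $P$ that avoid $p$ in the first case, and to those that contain $p$ in the second. Their bipartite graphs are the graphs $G_I-p$. Passing to $P^*$ and swapping $k$ with $r$ preserves $\Gamma$ and the family of graphs $G_I$, and it swaps the two kinds of reduction.

\begin{proposition}\label{chain}
If $\Gamma$ is connected and $n\ge2$, then $\Gamma_p$ is connected for some reduction.
\end{proposition}

\begin{proof}
Let $p$ be maximal. We begin with the following fact.

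$(*)$ \emph{If an edge $ab$ of $\Gamma-p$ is missing from $\Gamma_p$, then both $a$ and $b$ are adjacent to $p$ in $\Gamma$.}

Indeed, take $r$-ideals $K+a$ and $K+b$. Since the edge is missing, $p\in K$. Then $K+a+b-p$ is an $r$-ideal, and it differs from each of them by an exchange involving $p$. As $\Gamma$ is connected, $(*)$ implies that every component of $\Gamma_p$ contains a $\Gamma$-neighbour of $p$.

Suppose now that every reduction gives a disconnected graph. By Proposition \ref{match}, each reduction has a disconnected graph $G_I-p$. Among all components of all these disconnected graphs, choose one, $S$, of least size. By symmetry we may assume that $p$ is maximal and $p\notin I$. Let $T=[n]\setminus(S+p)$. It is a union of components of $\Gamma_p$, so $T+p$ induces a connected subgraph of $\Gamma$. Note also that $G_I$ is connected.

\emph{Case 1: there is $b\in S\setminus I$.} Take $p'\succeq b$ maximal in $P$. Every $G_I$-neighbour of $p'$ is a neighbour of $b$, and so lies in $S$. Since $p$ has a $G_I$-neighbour in $T$, we get $p'\ne p$. Since $p'$ has some neighbour, $p'\in S$.

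No $t\in T$ is adjacent to $p'$ in $\Gamma$. If $t\in I$, this is because $t\prec p'$. If $t\notin I$, then $t$ is above $S\cap I$ and $p'$ is above $T\cap I$, so $|\dn{t,p'}|\ge r+2$. By $(*)$, applied to $p'$, all edges of $\Gamma$ inside $T+p$ survive in $\Gamma_{p'}$. By Proposition \ref{match}, there is a disconnected graph $G_{I'}-p'$, and $T+p$ lies in one of its components. Any other component is contained in $S-p'$, contradicting the choice of $S$.

\emph{Case 2: $S\subseteq I$.} Then $S=\{a\}$ and $a$ lies below every element outside $I+p$, so $|\up a|\ge k$. As $\Gamma$ has no isolated vertex, Lemma \ref{exch}(c) shows that $|\up a|=k$ and that $a$ is minimal. The only $r$-ideal avoiding $a$ is $J=[n]\setminus\up a$, so every exchange at $J$ involves $a$. Thus the reduction at the minimal element $a$ gives $\Gamma_a=\Gamma-a$. Any two neighbours $x,y$ of $a$ are adjacent, because $J+a-x$ and $J+a-y$ are ideals. So $\Gamma_a$ is connected, again a contradiction.
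\end{proof}

\begin{theorem}\label{exist}
Let $q$ be any prime power. If $\Gamma(P,k)$ is connected, then the number of connected $[n,k]_q$ codes is at least
\[
q^{kr}(1-1/q)^{n-1}.
\]
For every $P$ and $k$, some $[n,k]_q$ code has the generic decomposition.
\end{theorem}

\begin{proof}
We prove the bound by induction on $n$, the case $n=1$ being trivial. By Proposition \ref{chain}, passing to dual codes if necessary, there is a maximal $p$ with $\Gamma(P-p,k-1)$ connected.

Let $C'\subseteq V_{[n]-p}$ be a connected code of dimension $k-1$. The quotient $V_{[n]-p}/C'$ has dimension $r$. The image $U$ of $V_{\dn p-p}$ in it has dimension at most $r-1$, because $p$ is not isolated. For each of the at least $q^r(1-1/q)$ cosets $h+C'\notin U$, put
\[
C=C'\oplus\F(e_p-h).
\]
The code $C$ determines both $C'$ and the coset, so it suffices to show that $C$ is connected.

By Lemma \ref{minor}, $[n]-p$ lies in one class. Suppose that $\{p\}$ is another class. Since $p$ is a pivot for a linear extension ending in $p$, we have $e_p\in AC$ for some $A\in\Delta_P$. Then $A^{-1}e_p$ is a codeword supported in $\dn p$ and non-zero at $p$. This gives $h+C'\in U$, a contradiction.

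For the second assertion, fix an $r$-ideal $I$ and let $S$ be a component of $\Gamma$. Intersecting ideals with $S$ shows that the order induced on $S$, with redundancy $|S\cap I|$, has a connected exchange graph. Choose a connected code $C_S\subseteq V_S$ of this redundancy, and let $C=\bigoplus_SC_S$. If $X\in E(C)$, then $D_SXD_S$ preserves $C_S$, so the diagonal of $X$ is constant on $S$. Hence the sets $S$ are the classes of $C$.
\end{proof}

The bound is attained by the anti-chain with $k=1$, which has exactly $(q-1)^{n-1}$ connected codes.

\subsection{Random codes over a fixed field}

For $W\subseteq[n]$, let $\mu(W)$ be the largest Laplacian eigenvalue of the comparability graph of $W$. It is $0$ for an anti-chain and at most $m$ for a disjoint union of chains of length $m$. The proof below is a counting version of the dimension estimates used in \cite{Kac}.

\begin{theorem}\label{spectral}
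Let $P$ be any poset, let $I\subset J$ be ideals, and put $W=J\setminus I$. Suppose that $t>0$ and
\[
|I|\le r-\mu(W)-t,\qquad |J|\ge r+\mu(W)+t.
\]
Then, for all but a fraction $258\sqrt n\,q^{-t/2}$ of the $[n,k]_q$ codes, $W$ lies in a single class, of redundancy at least $r-|I|$.
\end{theorem}

\begin{proof}
Assume first that $W=[n]$, so that $\kappa=\min\{k,r\}\geq\mu(W)+t$. If $C$ is not connected, it is preserved by an idempotent of $\mathcal A_P$ with diagonal $\mathbf 1_S$, where $1\le|S|\le n/2$. Let $T=[n]\setminus S$, and let $\partial$ be the number of comparable pairs with one element in each of $S,T$. The Rayleigh quotient of $\mathbf 1_S-\frac{|S|}{n}\mathbf 1$ gives
\[
\partial\le\mu(W)|S||T|/n.
\]
By the computation in (\ref{conj}), all idempotents with diagonal $\mathbf 1_S$ are conjugate to $D_S$ under $\Delta_P$. The centralizer of $D_S$ has index $q^\partial$, so there are $q^\partial$ of them.

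A code preserved by such an idempotent is the sum of a subspace of its image and a subspace of its kernel. Let these have dimensions $k_S,k_T$ and codimensions $r_S,r_T$. There are at most $|S|+1$ choices for these numbers. By (\ref{gauss}), each choice accounts for a fraction at most $16q^{-\delta}$ of all codes, where $\delta=k_Sr_T+k_Tr_S$. Writing $\alpha=k_S/k$ and $\beta=r_S/r$, we have
\begin{align*}
\delta&=kr\big[\alpha(1-\alpha)+\beta(1-\beta)+(\alpha-\beta)^2\big],\\
|S||T|&=\delta+k^2\alpha(1-\alpha)+r^2\beta(1-\beta)\le\delta n/\kappa.
\end{align*}
Hence $\delta-\partial\ge t|S||T|/n$, and $C$ fails to be connected with probability at most
\[
16\sum_{1\le j\le n/2}(j+1)\binom nj q^{-tj(n-j)/n}.
\]
Let $\varepsilon=\sqrt n\,q^{-t/2}$. We claim that the probability is at most $256\varepsilon$, and we may assume $\varepsilon\le1/16$. For $j\leq n/2$ we have $q^{-t(n-j)/n}\le\varepsilon\, n^{j/n-1}$. By log-convexity in $j$, we also have $n^{j/n}/j\le n^{1/n}<1.45$. So the $j$-th term of the sum is at most $(2\mathrm e\,\varepsilon\,n^{j/n}/j)^j\le(8\varepsilon)^j$, and the claim follows.

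In the general case, a non-zero vector lies in $C$ with probability at most $q^{-r}$. So $C\cap V_I\ne0$ with probability at most $q^{-t}$, and dually the same bound holds for $C+V_J\ne\F^n$. Outside these two events, the minor on $W$ has dimension $|J|-r$ and redundancy $r-|I|$. It is uniformly distributed, by symmetry under $GL(V_W)$. The first part and Lemma \ref{minor} then place $W$ in one class, with the stated probability. Finally, for a linear extension listing first $I$ and then $W$, the set $W$ contains $r-|I|$ non-pivots.
\end{proof}

For NRT metrics with at least three chains, the generic complexity is also the worst one. A random code over any field attains its exponent asymptotically when $\min\{k,r\}/\log n\to\infty$.

\begin{corollary}\label{nrt}
Let $P$ consist of $s\ge3$ chains of length $m$, let $0<k<n$, and put $\rho=\min\{n-k,(s-1)k\}$.

(a) For every $q$, the maximum of $\Op(C)$ over the $[n,k]_q$ codes is $q^\rho$. It is attained by every code with the generic decomposition.

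(b) Let $t=\lceil3\log_qn\rceil$ and $\kappa=\min\{k,r\}$. If $\kappa\ge3t$, then all but a fraction $258/n$ of these codes satisfy
\[
\Big(1-\frac{3t}{2\kappa}\Big)\rho\le\log_q\Op(C)\le\rho.
\]
\end{corollary}

\begin{proof}
(a) In each chain, at most $k$ coordinates fail to be combinations, on $C$, of those above them. Here $z(k)=s\max\{m-k,0\}$, so Remark \ref{zero} gives $\Op(C)\le q^{r-z(k)}=q^\rho$. Now use Corollary \ref{one} and Theorem \ref{exist}.

(b) If $\kappa\ge m+t$, apply Theorem \ref{spectral} with $W=[n]$. Otherwise let $m'=\kappa-t<m$, and note that $sm'\ge2\kappa$. If $\kappa=r$, take $I=\emptyset$ and let $W$ consist of the lowest $m'$ elements of each chain. The theorem gives a class of redundancy $r$. If $\kappa=k$, take $J=[n]$ and let $W$ consist of the highest $m'$ elements of each chain. The class obtained has redundancy at least
\[
sm'-k=(s-1)k-st\ge\Big(1-\frac{3t}{2k}\Big)\rho.
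\]
Lemma \ref{classes}(c) completes the proof.
\end{proof}

For interval orders, the formula of Corollary \ref{one} survives over every field, up to a logarithmic shift.

\begin{corollary}\label{interval}
Let $P$ be an interval order, let $t=\lceil5\log_qn\rceil$, and suppose that $t<\min\{k,r\}$. Then all but a fraction $260/n$ of the $[n,k]_q$ codes satisfy
\[
r-z(k-t)-3t\le\log_q\Op(C)\le r-z(k+t).
\]
\end{corollary}

\begin{proof}
Suppose that $|\up a|>k+t$. Except with probability at most $q^{-t}$, no non-zero codeword vanishes on $\up a-a$, and then the coordinate $a$ is a combination of those above it. The upper bound follows from Remark \ref{zero}.

For the lower bound, let
\[
M=\{a\mid |\dn a|\le r-t,\ |\up a|\le k-t\},
\]
and fix an ideal $K$ of size $r-t$. Then $|K\cap M|\ge r-t-z(k-t)$, so the bound is trivial unless $|M|\ge2t$.

In an interval order the sets $\dn a-a$ are nested, and so are the sets $\up a-a$. Let $L$ and $U$ be the largest set of each kind with $a\in M$. Thus $|L|<r-t$ and $|U|<k-t$.

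We claim that there is $Y\subseteq M$ with $|Y|\ge2t$ such that $Y\cup\{c\}$ is an anti-chain for every $c\in M$. If $M$ is an anti-chain, take $Y=M$. Otherwise choose $a\prec b$ in $M$ and take $Y=[n]\setminus(L\cup U)$. An element $y\in Y$ is neither strictly above nor strictly below any element of $M$. In particular $\dn y-y$ omits $a\in L$, and so is contained in $L$. Dually $\up y-y\subseteq U$. Hence $y\in M$, which proves the claim.

For $W=Y\cup\{c\}$, the ideals $\dn W\setminus W\subseteq[n]\setminus\up W$ have sizes less than $r-t$ and greater than $r+t-|W|$, respectively. Since $|W|\geq 2t$, there is an ideal $I$ between them with $r+t-|W|\le|I|\le r-t$. Theorem \ref{spectral} applies to $I$ and $J=I\cup W$. Letting $c$ vary, we find that $M$ lies in one class $S$, except with probability at most $258/n$.

Except with probability at most $q^{-t}$, we also have $C\cap V_K=0$. Then $K$ contains no pivot for a linear extension beginning with $K$, and so $r_S\ge|K\cap M|$. The total exceptional probability is at most $258/n+(n+1)q^{-t}\le260/n$.
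\end{proof}

\section{Conclusion}

For every poset, the maximal decomposition of an MDS code, or of almost any code when $q/n\to\infty$, can be read from the sizes of the ideals and filters generated by pairs of coordinates. For these codes, formula (\ref{formula}) replaces the hierarchical bounds by an exact value. Over a fixed field the same decomposition always occurs, but it need not be typical: by Example \ref{perc}, the problem then contains percolation on arbitrary bipartite graphs. We have treated interval orders and NRT metrics with at least three chains, away from the extreme rates. It remains open to characterize the sequences of posets and dimensions for which a random binary code is connected with probability tending to one.

\end{document}
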